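# Transfer Error Bounds Beyond the Lipschitz Constant for Argument Stable Meta Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Liu and Lu bounded the generalization gap of meta learning algorithms with uniform argument stability $\beta$, trained on $n$ independent episodes. Recent work sharpens their bound to $O(\sigma\beta p+M\sqrt{p/n})$ at confidence $1-\delta$, where $\sigma$ and $M$ are the Lipschitz constant and the range of the loss, and $p\asymp\ln(e/\delta)$. In this paper, we replace both worst-case constants in the leading terms by quantities evaluated at the returned parameter. Firstly, under the same assumptions, we bound the gap through the variances of the loss and of its gradient across episodes. Secondly, for nonnegative $(\alpha,G)$-Hölder smooth losses with $\alpha>0$, convex or not, we show that the transfer error is at most twice the training error plus $O(G(\beta p)^{1+\alpha}+Mp/n)$. Thus, for smooth losses, a remainder of order $1/n$ needs only $\beta=O(1/\sqrt n)$, instead of $\beta=O(1/n)$. Finally, we prove lower bounds showing that the exponent $1+\alpha$ is optimal. The main tool is a concentration inequality whose stability coefficients may depend on the whole sample and are bounded only in mean square.

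## 1 Introduction

Episodic meta learning fits a shared parameter to a collection of tasks. Each task supplies a support set for adaptation and a query set for evaluation. A basic question is how well the resulting training error predicts the error on a new task.

Guan, Liu and Lu [9, Theorem 5] studied this question for convex Hölder smooth losses and for smooth non-convex losses. They convert argument stability $\beta$ into uniform stability $\sigma\beta$ and apply the inequality of [3]. Nguyen-Cung and Nguyen [16] have since removed the factor $\ln n$ from that inequality, so the best bound from this approach is

$$|er-\hat{er}|\lesssim \sigma\beta\ln(e/\delta)+M\sqrt{\ln(e/\delta)/n}.\tag{1}$$

This order is optimal in the worst case over uniformly stable algorithms [6, 17]. However, it charges every run for the largest gradient over all parameters and episodes. The gradients at a trained model can be far smaller.

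In this work, we let the stability term depend on the trained model. The difficulty is that its gradients depend on the whole training set, and may be small only on average and only on some runs. Our contributions are three-fold.

**(1)** We prove a logarithm-free concentration inequality that allows such dependence (Theorem 1).

**(2)** Under the assumptions of [9, Theorem 5], we obtain a bound governed by the variances of the loss and gradient at the output (Theorem 2). It shows that larger query sets reduce both terms of (1) (Corollary 1).

**(3)** We obtain a fully empirical bound whose stability term falls from order $\beta$ to order $\beta^{1+\alpha}$ as the training error decreases (Theorem 3). A lower bound matches it up to constants over a wide range of parameters (Theorem 4).

## 2 Related Work

**Algorithmic Stability Theory.** Two groups of results are relevant.

**(1)** High-probability bounds under uniform stability $\gamma$ were developed in [2, 8, 3, 16], with matching lower bounds in [6, 17]. Klochkov and Zhivotovskiy [11, Theorem 1.2] adapt the sampling term to the training error, but their stability term remains linear in $\gamma$. Argument stability was introduced in [14]. Other refinements change the stability notion [5, 7], or obtain faster excess risk rates under curvature conditions [20].

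**(2)** Data-dependent stability terms are known in expectation [12, 13]. The closest result is that of Lei and Ying [13, Theorem 2], who use self-bounding gradients to replace the Lipschitz constant by a power of the risk. Theorem 3 is a high-probability counterpart under uniform argument stability. Related high-probability rates in [19] require a hypothesis class of small Rademacher complexity. To our knowledge, Theorems 2 and 3 were not previously available for general argument stable algorithms.

Our proof of Theorem 1 builds on the fixed-point counting argument of [16]. Our lower bound combines the extreme-feature idea of [6] with a loss of the type used in [18].

**Generalization Bounds for Meta Learning.** The task environment model is due to Baxter [1], and Maurer [15] analyzed it through stability. Chen et al. [4] treated support/query training. Guan, Liu and Lu [9] improved their bound and asked how the sample size per task could enter it. Appendix A compares the bounds.

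## 3 Problem Formulation

Throughout, $\mathcal W\subseteq\mathbb R^d$ is closed and convex, norms are Euclidean, and all maps are measurable. The symbol $\lesssim$ hides universal constants. For $\delta\in(0,1)$ and $\alpha\in[0,1]$, put

$$p=\ln(24/\delta),\qquad a=\frac{\alpha}{1+\alpha}\in[0,1/2],$$

with the convention $0^0=1$.

**Meta Learning.** An episode $S=(S^{tr},S^{ts})$ is generated by drawing a task $D$ from an environment $\tau$, and then drawing a support set and $q$ query examples independently from $D$. The meta-sample $\mathbf S=(S_1,\dots,S_n)$ consists of independent episodes. As in [9, Algorithm 1], the algorithm returns a shared parameter $w_{\mathbf S}\in\mathcal W$. The episode loss $\ell(w,S)$, written $\hat R(w,S)$ in [9], includes adaptation to the support set. The transfer error, training error and generalization gap are

$$er=\mathbb E_S\,\ell(w_{\mathbf S},S),\qquad \hat{er}=\frac1n\sum_{i=1}^n\ell(w_{\mathbf S},S_i),\qquad \Delta=er-\hat{er}.$$

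**Loss Functions.** We use the following assumption.

**Assumption 1** *Each $\ell(\cdot,S):\mathcal W\to[0,M]$ is convex or differentiable. Its gradient, or a fixed choice of subgradient, satisfies*

$$\|g(w,S)\|\le\sigma,\qquad \|g(w,S)-g(w',S)\|\le G\|w-w'\|^\alpha\qquad(w,w'\in\mathcal W).$$

We call the loss *self-bounding* if

$$\|g(w,S)\|\le c_\alpha\,\ell(w,S)^a\qquad(w\in\mathcal W).\tag{2}$$

For $\alpha=0$, this holds with $c_0=\sigma$. For $\alpha>0$, it holds with $c_\alpha=(1+1/\alpha)^aG^{1-a}$ whenever the loss is nonnegative and $(\alpha,G)$-Hölder smooth on $\mathbb R^d$ [13, Lemma A.1]. In that case $G\le c_\alpha^{1+\alpha}\le2G$.

Assumption 1 covers both cases of [9, Theorem 5]. The convex case there uses (2) to take $\sigma=\sigma_\alpha:=c_\alpha M^a$, and the non-convex case has $\alpha=1$.

**Uniform Argument Stability.** An algorithm is $\beta$-stable, with $\beta>0$, if $\|w_{\mathbf S}-w_{\mathbf S'}\|\le\beta$ whenever $\mathbf S$ and $\mathbf S'$ differ in one episode. We state our results for deterministic algorithms. If fixing an independent random seed gives a $\beta$-stable algorithm with probability $1-\delta_0$, the upper bounds hold with failure probability $\delta+\delta_0$.

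**Statistics at the Output.** Let $\mu$ be either the episode distribution or the empirical distribution of $\mathbf S$. Define

$$v^2=\operatorname{Var}_{S\sim\mu}\ell(w_{\mathbf S},S),\qquad \varsigma^2=\mathbb E_{S\sim\mu}\|g(w_{\mathbf S},S)-\mathbb E_\mu g(w_{\mathbf S},\cdot)\|^2.$$

The stationarity residual is

$$\epsilon=\min_{\nu\in N_{\mathcal W}(w_{\mathbf S})}\Big\|\frac1n\sum_{i=1}^n g(w_{\mathbf S},S_i)+\nu\Big\|,$$

where $N_{\mathcal W}$ is the normal cone. It is at most the norm of the training gradient.

## 4 Concentration with Sample-Dependent Stability

Consider $n$ pairs of episodes, indexed by $J=[n]\times\{\pm1\}$. A uniformly random $x\in\{\pm1\}^n$ selects one episode of each pair for training. For real functions $h=(h_j)_{j\in J}$ of $x$, define the training average, the held-out average and their sum:

$$\mathsf Th=\frac1n\sum_i h_{i,x_i}(x),\qquad \mathsf Hh=\frac1n\sum_i h_{i,-x_i}(x),\qquad \mathsf Ph=\mathsf Th+\mathsf Hh.$$

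Powers such as $h^2$ are taken coordinatewise, and $d_H$ denotes Hamming distance.

**Theorem 1** *Let $A\subseteq\{\pm1\}^n$ and $K>0$. Suppose that, for some nonnegative functions $u_j$ or $k_j$, one of the following holds for all $x,y\in A$ and $j\in J$:*

***(1)*** *$|h_j(x)-h_j(y)|\le d_H(x,y)\,u_j(x)u_j(y)$ and $\mathsf Pu^2(x)\le3K$;*

***(2)*** *$|h_j(x)-h_j(y)|\le d_H(x,y)\,(k_j(x)+k_j(y))$ and $\mathsf Pk^2(x)\le K^2$.*

*Then, for every $\lambda\ge36K$ and $r>0$,*

$$\mathbb P\Big\{x\in A,\ |\mathsf Hh-\mathsf Th|>\frac{\mathsf Ph^2}{n\lambda}+r\lambda\Big\}\le4e^{-r}.$$

**Remark 1** The inequality of [16] requires one sensitivity bound for all coordinates and samples. Here the coefficients depend on $x$, only their mean square is bounded, and nothing is required outside $A$. Condition (2) has the form of Hajłasz's pointwise gradient inequality [10].

## 5 High Probability Transfer Error Bounds

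### 5.1 Transfer Error Bound from the Variances at the Output

**Theorem 2** *Let Assumption 1 hold and let the algorithm be $\beta$-stable. Fix either choice of $\mu$, and define $\Gamma$ in one of two ways:*

***(1)*** *$\Gamma=\varsigma+\epsilon$, if the loss is convex;*

***(2)*** *$\Gamma=\varsigma+G^{1-a}v^a$, whether or not the loss is convex.*

*For any fixed $\Gamma_0,v_0\ge0$, with probability at least $1-\delta$, the conditions $\Gamma\le\Gamma_0$ and $v\le v_0$ imply*

$$|er-\hat{er}|\lesssim\Big(\Gamma_0+\sigma\sqrt{\frac pn}\Big)\beta p+G(\beta p)^{1+\alpha}+v_0\sqrt{\frac pn}+\frac{Mp}{n}.\tag{3}$$

**Remark 2** The leading constants $\sigma$ and $M$ in (1) are replaced by $\Gamma_0$ and $v_0$. These thresholds need only hold on the realized run. One may also substitute the observed $\Gamma$ and $v$ themselves, after replacing $p$ by $p+\ln\ln(3n)$ (Appendix C.1). Without convexity, the term $G^{1-a}v^a$ cannot be dropped (Appendix D.3).

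We next make the query size explicit. Suppose $\ell$ and $g$ are averages, over the query set, of per-example losses in $[0,M]$ and per-example gradients of norm at most $\sigma$. Let $v_\tau^2$ and $\varsigma_\tau^2$ bound the variances of $\mathbb E[\ell(w,S)\mid D,S^{tr}]$ and $\mathbb E[g(w,S)\mid D,S^{tr}]$ over $w\in\mathcal W$. They measure how much tasks differ after adaptation.

**Corollary 1** *In this setting and under the conditions of Theorem 2, suppose the loss is convex and $\epsilon\le\epsilon_0$ almost surely. With probability at least $1-\delta$,*

$$|\Delta|\lesssim\Big(\epsilon_0+\varsigma_\tau+\frac{\sigma}{\sqrt q}+\sigma\sqrt{\frac pn}\Big)\beta p+G(\beta p)^{1+\alpha}+v_\tau\sqrt{\frac pn}+M\sqrt{\frac{p}{nq}}+\frac{Mp}n.$$

**Remark 3** Take $\alpha=1$ and $\beta,\epsilon_0=O(n^{-1/2})$. This holds, for example, for empirical risk minimization on a bounded domain with a quadratic penalty of weight $n^{-1/2}$. Up to powers of $p$ and constants of the problem, the gap is at most

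$$\frac{v_\tau+\varsigma_\tau}{\sqrt n}+\frac1{\sqrt{nq}}+\frac1n.$$

Bound (1) gives $n^{-1/2}$ for every $q$. Thus, for closely related tasks and $q\le n$, episode-level stability already gives a rate of the kind sought in [9, Remark 5].

### 5.2 Fast Transfer Error Bound with a Superlinear Stability Term

**Theorem 3** *Let the algorithm be $\beta$-stable, and let the loss be $[0,M]$-valued, convex or differentiable, and self-bounding. Put $e_*=\max\{er,\hat{er}\}$. With probability at least $1-\delta$,*

$$|er-\hat{er}|\le196\Big(c_\alpha e_*^a\,\beta p+\sqrt{\frac{Me_*p}{n}}\Big).\tag{4}$$

*On the same event,*

$$|er-\hat{er}|\lesssim c_\alpha\hat{er}^{\,a}\beta p+(c_\alpha\beta p)^{1+\alpha}+\sqrt{\frac{M\,\hat{er}\,p}{n}}+\frac{Mp}{n},\tag{5}$$

*and, for a universal constant $C$ and all $\theta\in(0,1]$ simultaneously,*

$$er\le(1+\theta)\hat{er}+C\Big(\frac{(c_\alpha\beta p)^{1+\alpha}}{\theta^\alpha}+\frac{Mp}{\theta n}\Big).\tag{6}$$

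**Remark 4** Theorem 3 improves the existing bounds in three respects.

**(1)** Since $e_*\le M$, inequality (4) implies (1) with $\sigma=\sigma_\alpha$. Its case $\alpha=0$ gives (1) for every loss satisfying Assumption 1.

**(2)** The deformed bound in [9, Theorem 6], based on [11], has stability term $\sigma_\alpha\beta p\ln n$. For $\beta=n^{-b}$ with $0<b<1$, inequality (6) reduces the remainder from $n^{-b}\ln n$ to $n^{-\min\{1,(1+\alpha)b\}}$ at fixed $\theta$ and $\delta$.

**(3)** This gain cannot come from a sharper theorem about uniform stability. Such a theorem must contain a term of order $\gamma$ even at zero training error (Appendix D.3), so substituting $\gamma=\sigma\beta$ leaves a term linear in $\beta$.

### 5.3 Lower Bound on the Transfer Error

**Theorem 4** *Let $\alpha\in(0,1]$, $32\le p\le n$ and $G(\beta p)^{1+\alpha}\le E\le M$. There exist a domain $\mathcal W\subseteq\mathbb R^d$, an environment, a $\beta$-stable algorithm, and a nonnegative convex $(\alpha,G)$-Hölder smooth loss on $\mathbb R^d$, bounded by $M$ on $\mathcal W$, with the following property. With probability at least $\delta$, both $\hat{er}\le E$ and*

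$$er-\hat{er}\gtrsim c_\alpha E^a\beta p+(c_\alpha\beta p)^{1+\alpha}+\sqrt{\frac{MEp}{n}}+\frac{Mp}{n}.$$

**Remark 5** In this range, (5) is optimal up to universal constants, including its dependence on $\delta$. Below this range we do not determine the sharp dependence on $p$. The exponent $1+\alpha$ of $\beta$ remains optimal even when $\hat{er}=0$ (Appendix D.3).

## 6 Conclusion and Future Work

For argument stable algorithms with Hölder smooth losses, the leading terms of the generalization gap are controlled with high probability by the behavior of the loss at the returned parameter. This yields bounds that improve with the query size, and a fast bound with the optimal stability exponent $1+\alpha$. We have not shown that (3) is jointly optimal in $\Gamma_0$ and $v_0$. This question, and the extension to dependent episodes, remain for future work.

# APPENDIX

## A Comparison of Transfer Error Bounds

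Table A.1: High-probability bounds on the gap of a $\beta$-stable algorithm, up to constants. In [9], the stability term is stated with $\ln(n/\delta)$, while the inequality invoked in its proof gives $p\ln n$.

| Work | Stability term | Sampling term |
|---|---|---|
| [4] | $\sigma\beta\sqrt{np}$ | $M\sqrt{p/n}$ |
| [9, Theorem 5] | $\sigma\beta p\ln n$ | $M\sqrt{p/n}$ |
| [16, 17] | $\sigma\beta p$ | $M\sqrt{p/n}$ |
| Theorem 2 | $(\Gamma_0+\sigma\sqrt{p/n})\beta p+G(\beta p)^{1+\alpha}$ | $v_0\sqrt{p/n}+Mp/n$ |
| Theorem 3 | $c_\alpha\hat{er}^{\,a}\beta p+(c_\alpha\beta p)^{1+\alpha}$ | $\sqrt{M\hat{er}\,p/n}+Mp/n$ |

## B Proof of the Concentration Inequality

As in [16], we bound an exponential moment by the expected number of fixed points of a random map, and then count pairs of fixed points. The additional step is to divide the weight of each pair between its two endpoints.

**Lemma B.1** *Let $A\subseteq\{\pm1\}^n$, $b:A\to\mathbb R^n$ and $U:A\to[0,\infty)^n$. Suppose that, for all $x,y\in A$ and all $i$,*

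$$|b_i(x)-b_i(y)|\le d_H(x,y)U_i(x)U_i(y),\qquad \|U(x)\|^2\le\tfrac1{12}.$$

*Then*

$$2^{-n}\sum_{x\in A}\exp\big(\langle x,b(x)\rangle-\tfrac12\|b(x)\|^2\big)\le2.$$

**Proof.** Let $\zeta_1,\dots,\zeta_n$ be independent with distribution function $\Psi(t)=e^t/(2\cosh t)$. This distribution is symmetric, and $\ln\Psi$ is 2-Lipschitz. For $x\in A$, let $\mathcal E_x$ be the event that $x_i\zeta_i<x_ib_i(x)$ for all $i$. Since $\cosh t\le e^{t^2/2}$,

$$\pi_x:=\mathbb P(\mathcal E_x)=\prod_i\Psi(x_ib_i(x))\ge2^{-n}\exp\big(\langle x,b(x)\rangle-\tfrac12\|b(x)\|^2\big).$$

It suffices to show $\mathbb EN\le2$, where $N=\sum_{x\in A}\mathbf 1_{\mathcal E_x}$.

Let $x,y\in A$ differ exactly on a set $I$ of size $s\ge1$. Conditionally on $\mathcal E_x$, the $\zeta_i$ remain independent. For $i\in I$, the event $\mathcal E_y$ requires $x_i\zeta_i>x_ib_i(y)$. This has conditional probability

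$$\Big(1-\frac{\Psi(x_ib_i(y))}{\Psi(x_ib_i(x))}\Big)_+\le2|b_i(x)-b_i(y)|.$$

The same argument applies with $x$ and $y$ exchanged. Hence

$$\begin{aligned}\mathbb P(\mathcal E_x\cap\mathcal E_y)&\le\min\{\pi_x,\pi_y\}(2s)^s\prod_{i\in I}U_i(x)U_i(y)\\&\le\frac{(2s)^s}{2}\Big(\pi_x\prod_{i\in I}U_i(x)^2+\pi_y\prod_{i\in I}U_i(y)^2\Big).\end{aligned}$$

Sum over ordered pairs. Using $\sum_{|I|=s}\prod_{i\in I}U_i(x)^2\le12^{-s}/s!$ and $s^s/s!\le e^s$, we obtain

$$\mathbb E[N(N-1)]\le\sum_{x\in A}\pi_x\sum_{s\ge1}(e/6)^s\le\mathbb EN.$$

Thus $(\mathbb EN)^2\le\mathbb EN^2\le2\,\mathbb EN$. □

**Proof of Theorem 1.** Condition (2) implies condition (1) with $u_j^2=(K^2+k_j^2)/K$. Indeed, Cauchy–Schwarz gives $u_j(x)u_j(y)\ge k_j(x)+k_j(y)$, and $\mathsf Pu^2\le3K$.

Under condition (1), set

$$b_i=\frac{h_{i,-}-h_{i,+}}{n\lambda},\qquad U_i^2=\frac{u_{i,+}^2+u_{i,-}^2}{n\lambda}.$$

Lemma B.1 applies, by Cauchy–Schwarz and $\|U\|^2=\mathsf Pu^2/\lambda\le1/12$. Moreover,

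$$\langle x,b\rangle=\frac{\mathsf Hh-\mathsf Th}{\lambda},\qquad \tfrac12\|b\|^2\le\frac{\mathsf Ph^2}{n\lambda^2}.$$

Markov's inequality bounds the upper tail by $2e^{-r}$. Replacing $h$ by $-h$ gives the lower tail. □

## C Proof of the Upper Transfer Error Bounds

Draw $2n$ independent episodes $(S_j)_{j\in J}$ and independent uniform signs $x$. Then $\mathbf S=\mathbf S(x):=(S_{i,x_i})_i$ and $\mathbf S(-x)$ are independent meta-samples. We always apply Theorem 1 conditionally on the $2n$ episodes. Stability gives

$$\|w_{\mathbf S(x)}-w_{\mathbf S(y)}\|\le\beta\,d_H(x,y).$$

When comparing $x$ with $y$, we write $s=d_H(x,y)$, mark quantities at $y$ with a prime, and often omit the index $j$.

### C.1 Proof of the Variance Bound

Let $w=w_{\mathbf S(x)}$, let $\mu$ be the corresponding reference distribution, and define

$$\phi_j=\ell(w,S_j)-\mathbb E_\mu\ell(w,\cdot),\qquad \psi_j=g(w,S_j)-\mathbb E_\mu g(w,\cdot).$$

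In case (1) of Theorem 2, let $\nu$ attain the minimum defining $\epsilon$, and put

$$\Lambda_j=\|\psi_j\|,\qquad \xi=\|\mathbb E_\mu g(w,\cdot)+\nu\|\le\epsilon+\sqrt{\mathsf T\Lambda^2}.$$

In case (2), put $\Lambda_j=\|\psi_j\|+G^{1-a}|\phi_j|^a$ and $\xi=0$. In both cases,

$$|\phi_j|\le M,\qquad \Lambda_j\le B:=2\sigma+G^{1-a}M^a.$$

These formulas also define $\phi$ and $\Lambda$ at an arbitrary episode. Minkowski's and Jensen's inequalities give $\mathbb E_\mu\Lambda^2\le\Gamma^2$.

**Lemma C.1** *Define*

$$k_j=2\beta(\Lambda_j+\xi)+\frac Mn,\qquad \omega(s)=5G(\beta s)^\alpha+\frac{2\sigma s}{n}+G^{1-a}\Big(\frac{Ms}{n}\Big)^a.$$

*Then $|\phi-\phi'|\le s(k+k')$ and $\Lambda'\le2\Lambda+\omega(s)$.*

**Proof.** Let $t=\|w-w'\|\le\beta s$. The distributions $\mu$ and $\mu'$ have total variation distance at most $s/n$. Hölder smoothness therefore gives

$$|\phi-\phi'|\le t\|\psi\|+2Gt^{1+\alpha}+\frac{Ms}n,\qquad \|\psi-\psi'\|\le2Gt^\alpha+\frac{2\sigma s}n.\tag{7}$$

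In case (1), the second claim follows from (7). For the first, convexity and $\langle\nu,w-w'\rangle\ge0$ give

$$\ell(w,S_j)-\ell(w',S_j)\le t(\Lambda+\xi),\qquad \mathbb E_\mu\ell(w,\cdot)-\mathbb E_{\mu'}\ell(w',\cdot)\le t\xi+\frac{Ms}n.$$

These inequalities and their versions with $x,y$ exchanged prove the claim.

In case (2), put $m=\max\{|\phi|,|\phi'|\}$. We have $|\phi-\phi'|\le2m$ and $\min\{Gt^{1+\alpha},m\}\le G^{1-a}tm^a$. Combining these with (7),

$$|\phi-\phi'|\le t\|\psi\|+2tG^{1-a}m^a+Ms/n\le s(k+k').$$

Next, (7) and subadditivity of $y\mapsto y^a$ yield

$$G^{1-a}|\phi'|^a\le G^{1-a}|\phi|^a+(Gt^\alpha)^{1-a}\|\psi\|^a+2Gt^\alpha+G^{1-a}(Ms/n)^a.$$

The second term on the right is at most $Gt^\alpha+\|\psi\|$. Adding the bound on $\|\psi'\|$ from (7) proves the second claim. □

**Proof of Theorem 2.** We may assume $p\le n$, since $|\Delta|\le M$. Put $W^2=\mathbb E_S\phi^2$. Let $\mathcal G$ be the event on which

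$$\mathsf H\Lambda^2\le8\,\mathbb E_S\Lambda^2,\qquad \mathsf H\phi^2\le8W^2,$$

$$|\mathsf H\phi-\mathbb E_S\phi|\le W\sqrt{8/n},\qquad |\mathsf H\phi^2-W^2|\le MW\sqrt{8/n}.$$

Markov's and Chebyshev's inequalities give $\mathbb P(\mathcal G\mid\mathbf S)\ge1/2$. On $\mathcal F=\mathcal G\cap\{\Gamma\le\Gamma_0,\ v\le v_0\}$, either choice of $\mu$ gives

$$\min\{\mathsf T\Lambda^2,\mathsf H\Lambda^2\}\le8\Gamma_0^2,\qquad \min\{\mathsf T\phi^2,\mathsf H\phi^2\}\le8v_0^2.\tag{8}$$

We show that (3) holds on $\mathcal F$ outside an event of probability $12e^{-p}$. We use the identity $\mathsf Ph=2\min\{\mathsf Th,\mathsf Hh\}+|\mathsf Hh-\mathsf Th|$.

**Step 1: the coefficients on both samples.** Put $\kappa=\omega(p)/p$ and

$$\tilde\Lambda_j(x)=\min_y\{\Lambda_j(y)+\kappa\,d_H(x,y)\}.$$

This function is $\kappa$-Lipschitz. Since $\omega(s)\le\omega(p)+\kappa s$, Lemma C.1 gives

$$0\le\tilde\Lambda_j\le\Lambda_j\le2\tilde\Lambda_j+\omega(p).\tag{9}$$

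Let $h=\tilde\Lambda^2$ and $Y_l=600\cdot2^l\big(\omega(p)+B\sqrt{p/n}\big)$. For $l\ge1$, let $A_l=\{Y_l^2/4<\mathsf Ph\le Y_l^2\}$. On $A_l$, condition (2) of Theorem 1 holds with coefficients $\kappa\tilde\Lambda_j$ and constant $\kappa Y_l$. Choose

$$\lambda=36\kappa Y_l+4B^2/n,\qquad r=p+l\le2^lp.$$

Then $\mathsf Ph^2/(n\lambda)\le\mathsf Ph/4$, and

$$r\lambda\le\Big(\frac{36}{600}+\frac4{600^2}\Big)Y_l^2\le\frac{Y_l^2}{16}\le\frac{\mathsf Ph}{4}.$$

Take a union bound over $l$. Outside an event of probability $4e^{-p}$, either $\mathsf Ph\le Y_0^2$ or $\mathsf Ph\le4\min\{\mathsf Th,\mathsf Hh\}$. On $\mathcal F$, by (8), (9) and the bound on $\xi$, it follows that $x$ belongs to

$$A=\{\mathsf Pk^2\le K^2\},\qquad K=C_1\Big[\beta\big(\Gamma_0+\omega(p)+B\sqrt{p/n}\big)+\frac Mn\Big],$$

for a universal constant $C_1$.

**Step 2: the loss variance on both samples.** Apply Theorem 1 on $A$ to $h=\phi^2$, with coefficients $2Mk_j$, $\lambda=72MK+2M^2/n$ and $r=p$. Outside a further event of probability $4e^{-p}$,

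$$|\mathsf H\phi^2-\mathsf T\phi^2|\le\tfrac12\mathsf P\phi^2+p\lambda.$$

By (8), we then have

$$\mathsf P\phi^2\le V^2:=32v_0^2+144MKp+4M^2p/n.$$

**Step 3: the gap.** Apply Theorem 1 on $A$ to $h=\phi$, with $\lambda=36K+V/\sqrt{np}$ and $r=p$. Outside a third event of probability $4e^{-p}$,

$$|\mathsf H\phi-\mathsf T\phi|\le36Kp+2V\sqrt{p/n}.$$

On $\mathcal G$, we have $W^2\le V^2+MW\sqrt{8/n}$, so $W\le V+M\sqrt{8/n}$. Since $\Delta=\mathbb E_S\phi-\mathsf T\phi$,

$$|\Delta|\lesssim Kp+V\sqrt{p/n}+M/n\lesssim Kp+v_0\sqrt{p/n}+Mp/n.$$

The last step uses $\sqrt{Kp\cdot Mp/n}\le Kp+Mp/n$. Because $a\le1/2$ and $p\le n$,

$$\beta p\,G^{1-a}M^a\sqrt{p/n}\le\beta p\,G^{1-a}(Mp/n)^a\le G(\beta p)^{1+\alpha}+Mp/n.\tag{10}$$

Substituting the definition of $K$ now gives (3).

Finally, the failure event $\mathcal B$ of the theorem depends only on $\mathbf S$. Therefore $\mathbb P(\mathcal B)\le2\,\mathbb P(\mathcal B\cap\mathcal G)\le24e^{-p}=\delta$. □

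For the data-dependent form in Remark 2, note that $\Gamma\le B$ and $v\le M$. Take a union bound over dyadic values $\Gamma_0\in[B/\sqrt n,B]$ and $v_0\in[M/\sqrt n,M]$. There are $O(\ln^2(2n))$ pairs. By (10), the contributions of the smallest thresholds are absorbed by the other terms of (3).

**Proof of Corollary 1.** Take $\mu$ to be the episode distribution. Given $(D,S^{tr})$, the query examples are independent. The law of total variance gives $v^2\le v_\tau^2+M^2/q$ and $\varsigma^2\le\varsigma_\tau^2+\sigma^2/q$. Apply case (1) of Theorem 2. □

### C.2 Proof of the Fast Bound

**Proof of Theorem 3.** First, (2) implies

$$\ell(w,S)-\ell(w',S)\le c_\alpha\ell(w,S)^a\|w-w'\|.\tag{11}$$

For convex losses this is the subgradient inequality. For differentiable losses with $\ell(w,S)>\ell(w',S)$, follow the segment from $w'$ to $w$ until the loss first reaches $\ell(w,S)$. The gradient norm is at most $c_\alpha\ell(w,S)^a$ along this part, which proves (11).

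Put $\gamma=c_\alpha\beta$ and define

$$f_j(x)=\ell(w_{\mathbf S(x)},S_j),\qquad E(x)=\tfrac12\mathsf Pf,\qquad R(t)=\gamma p\,t^a+\sqrt{Mtp/n}.$$

On $A=\{E>0\}$, normalize the losses by setting

$$h_j=\frac{f_j}{R(E)},\qquad u_j=\sqrt{1+f_j/E}.$$

We claim that

$$|h-h'|\le\frac{2s}{p}\,uu'.\tag{12}$$

Assume $E\ge E'$. Averaging (11) and using Jensen's inequality gives $E-E'\le\gamma sE^a$. Since $R$ is increasing, $R(t)/t$ is decreasing, and $a\le1/2$,

$$0\le\frac1{R(E')}-\frac1{R(E)}\le\frac{E-E'}{E\,R(E')}\le\frac sp\,E^{a-1}(E')^{-a}\le\frac{s}{p\sqrt{EE'}}.$$

With $m=\min\{f,f'\}$, write

$$h-h'=\frac{f-m}{R(E)}-\frac{f'-m}{R(E')}+m\Big(\frac1{R(E)}-\frac1{R(E')}\Big).$$

By (11), the first fraction is at most $(s/p)(f/E)^a\le(s/p)u$. Likewise, the second is at most $(s/p)u'$, and one of the two vanishes. Since $m\le\sqrt{ff'}$, the last term has absolute value at most $(s/p)uu'$. As $u,u'\ge1$, this proves (12).

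We have $\mathsf Pu^2=4$ and $\mathsf Ph^2\le2ME/R(E)^2\le2n/p$. Apply condition (1) of Theorem 1 with weights $\sqrt{2/p}\,u_j$, $3K=8/p$, $\lambda=96/p$ and $r=p$. With probability at least $1-4e^{-p}$,

$$|\mathsf Hf-\hat{er}|\le97R(E).\tag{13}$$

This also holds trivially when $E=0$.

Conditionally on $\mathbf S$, Markov's and Chebyshev's inequalities show that, with probability at least $1/2$,

$$\mathsf Hf\le4\,er,\qquad |\mathsf Hf-er|\le2\sqrt{M\,er/n}.$$

In that case $R(E)\le R(4e_*)\le2R(e_*)$, so (13) implies $|\Delta|\le196R(e_*)$. Since this last inequality depends only on $\mathbf S$, it fails with probability at most $8e^{-p}\le\delta$. This proves (4).

By subadditivity and $e_*\le\hat{er}+|\Delta|$,

$$|\Delta|\le196\Big(R(\hat{er})+\gamma p|\Delta|^a+\sqrt{M|\Delta|p/n}\Big).$$

One of the three summands is at least $|\Delta|/588$. Solving in each case, with $1/(1-a)=1+\alpha\le2$, gives (5). Finally, for any $\vartheta>0$,

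$$\gamma p\,\hat{er}^{\,a}\le\vartheta\,\hat{er}+\vartheta^{-\alpha}(\gamma p)^{1+\alpha},\qquad \sqrt{M\hat{er}\,p/n}\le\vartheta\,\hat{er}+\frac{Mp}{\vartheta n}.$$

Taking $\vartheta$ to be a small universal multiple of $\theta$ proves (6). □

The proof uses stability separately at each test episode. It therefore also covers episode-dependent parameters $\mathbf A(\mathbf S)(S)$, as allowed in [9, Definition 3].

## D Proof of the Lower Bounds

In all examples, each task is a point mass and adaptation leaves $w$ unchanged. An episode can thus be identified with one observation $z$. Theorem 4 follows by choosing the better of the examples in D.1 and D.2.

### D.1 The Sampling Terms

Let $\ell(w,z)=Mz$ with $z\sim\mathrm{Bernoulli}(\pi)$, and use a constant algorithm. Recall that $\delta=24e^{-p}$ and $32\le p\le n$.

If $E/M\le p/n$, take $\pi=p/(4n)$. All observations vanish with probability $(1-\pi)^n\ge e^{-p/2}\ge\delta$. Then $\hat{er}=0$ and $\Delta=Mp/(4n)$.

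Otherwise take $\pi=E/(2M)$ and $\eta=\sqrt{p/(4n\pi)}<1$. Let $\mathcal E$ be the event that the sample mean is at most $\pi(1-\eta/2)$. Under the parameter $\pi(1-\eta)$, Chebyshev's inequality gives $\mathcal E$ probability at least $1-16/p\ge1/2$. Cauchy–Schwarz applied to the likelihood ratio yields

$$\mathbb P_\pi(\mathcal E)\ge\frac14\Big(1+\frac{\pi\eta^2}{1-\pi}\Big)^{-n}\ge\frac14e^{-p/2}\ge\delta.$$

On $\mathcal E$, we have $\hat{er}\le E$ and $\Delta\ge M\pi\eta/2\gtrsim\sqrt{MEp/n}$. In both cases,

$$\Delta\gtrsim\sqrt{MEp/n}+Mp/n.$$

### D.2 The Stability Terms

Put $r_*=(E/G)^{1/(1+\alpha)}/\beta\ge p$. The two stability terms in Theorem 4 are together of order $Ep/r_*$. If $r_*\ge\sqrt{np}/100$, they are covered by D.1. Otherwise set

$$r=\lfloor r_*\rfloor,\qquad t=\Big\lfloor\frac{np}{48r_*}\Big\rfloor,\qquad m=\lfloor n/2\rfloor-t.$$

Then $\max\{r,\sqrt n\}\le t\le n/48$, $t/n\ge p/(96r_*)$ and $24rt/n\le p/2$.

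Let $\pi_j$ and $\Phi$ be the mass function and distribution function of $\mathrm{Bin}(n,1/2)$. For $1\le j\le m$,

$$\frac{\pi_{j-1}}{\pi_j}=\frac{j}{n-j+1}\le1-\frac{2t}n.$$

Hence $\Phi(m-t)\le e^{-2t^2/n}\Phi(m)\le\Phi(m)/2$. For $j\ge n/2-3t+1$, the same ratio is at least $1-12t/n\ge e^{-24t/n}$. Therefore

$$\Phi(m-r)\ge\sum_{m-t<j\le m}\pi_{j-r}\ge\tfrac12e^{-p/2}\Phi(m).\tag{14}$$

Take $d=\lceil1/\Phi(m)\rceil\ge2$, and let $z$ be uniform on $\{0,1\}^d$. Let $\mathcal W$ be the centered ball of radius $\rho=\beta r/4$, so that $E/64\le G\rho^{1+\alpha}\le E$. Define

$$\ell(w,z)=\frac G6\|w\odot z\|^{1+\alpha},$$

where $\odot$ is the coordinatewise product. Comparing lengths and directions separately shows that $y\mapsto\|y\|^{\alpha-1}y$ is $(\alpha,3)$-Hölder continuous. Thus the loss is nonnegative, convex and $(\alpha,G)$-Hölder smooth on $\mathbb R^d$, and it is at most $E$ on $\mathcal W$.

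Let $N_k=\sum_i z_{ik}$. The algorithm returns

$$w_k=\frac\beta4\min\Big\{r,\ \Big(\min_{l\ne k}N_l-N_k\Big)_+\Big\}.$$

At most one coordinate is nonzero. Replacing an episode thus changes at most two coordinates, each by at most $\beta/2$. The algorithm is therefore $\beta$-stable.

Consider the event that one count $N_k$ is at most $m-r$ and all the others exceed $m$. The counts are independent and $\Phi(m)\le1/2$. By (14), this event has probability

$$d\,\Phi(m-r)(1-\Phi(m))^{d-1}\ge\frac{\Phi(m-r)}{4\Phi(m)}\ge\frac18e^{-p/2}\ge\delta.$$

On it, $w=\rho e_k$, $\hat{er}\le E$, and

$$\Delta=\frac G6\rho^{1+\alpha}\Big(\frac12-\frac{N_k}n\Big)\ge\frac G6\rho^{1+\alpha}\frac tn\gtrsim\frac{Ep}{r_*}.$$

This completes the proof of Theorem 4. □

### D.3 Examples for Remarks 2, 4 and 5

**Vanishing gradients do not suffice without convexity.** In D.2, take $M=E$ and replace the loss by

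$$\frac{G\rho^{1+\alpha}}{16}\Big[1-\big(1-\|w\odot z\|^2/\rho^2\big)^2\Big].$$

Its Hessian has norm at most $G\rho^{\alpha-1}/2$ on $\mathcal W$, so Assumption 1 holds with $\sigma=G\rho^\alpha$. At $w=\rho e_k$, every gradient vanishes, so $\varsigma=\epsilon=0$. The gap is still at least a constant multiple of $Ep/r_*$. When $p\ll r_*\ll\sqrt{np}$, this is of larger order than the right side of (3) with $\Gamma_0=0$ and $v_0=E$.

**Zero training error.** Suppose $G\beta^{1+\alpha}\le M$, and let $z$ be uniform on $[2n]$. Index the coordinates of $w$ by subsets $I\subseteq[2n]$, and let $\mathcal W$ be the centered ball of radius $\beta/2$. Use the loss

$$\ell(w,z)=\frac G6\big\|(w_I)_{I\not\ni z}\big\|^{1+\alpha}.$$

Return $(\beta/2)e_I$, where $I$ is the set of observed values. This algorithm is $\beta$-stable, and its uniform stability in loss is at most $\gamma=(G/6)(\beta/2)^{1+\alpha}$. On every sample,

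$$\hat{er}=0,\qquad er\ge\gamma/2\ge G\beta^{1+\alpha}/48.$$

Hence a bound based on uniform stability must contain a term of order $\gamma$, and the exponent $1+\alpha$ in Theorem 3 cannot be increased.
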